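# The big-M constant of sparse weighted voting classifier selection and its dependence on the penalty

Claude

*Autonomous unpublished manuscript*

*Keywords:* Weighted voting classification, sparsity, mixed integer programming, big-M constant, integrality gap

**Abstract.** Goldberg and Eckstein gave a mixed integer program that minimizes the number of errors of a weighted voting classifier plus $C$ times its number of nonzero weights. For $m$ observations and votes in $\{-1,0,1\}$, they placed the least valid big-M constant between about $2^{m/(\lfloor C\rfloor+1)}$ and $m^{m/2}$. For every positive integer $C$, and $m/C$ large, we determine it up to a constant factor in the base: it is $(\Theta(m/\ln m))^{m/2}$ for $C=1$ and $(\Theta(m/C))^{m/(2C)}$ for $C\ge2$. For every fixed real $C\ge 0$, we show that it is $m^{(\kappa+o(1))m}$ for some $\kappa=\kappa(C)$. If $C\le1$, then $\kappa=1/2$. If $C>1$, then $1/(2\lceil C\rceil)\le\kappa\le1/(2C)$, and the upper bound is attained exactly when $C$ is an integer. For $C\ge1$, the same estimates hold for the worst-case integrality gap of the soft margin relaxation with the least valid constant.

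## 1. Introduction

This paper asks how large the weights of an optimal sparse voting classifier must be, and how the answer depends on the price of a feature. We are given $m$ observations with labels $y\in\{-1,1\}^m$, and $u$ base classifiers, or features, whose votes form a matrix $H\in\{-1,0,1\}^{m\times u}$. Only the product $G=\operatorname{diag}(y)H$ matters. It may be any *ternary* matrix, that is, any matrix with entries in $\{-1,0,1\}$, and we call it the *instance*. For a penalty $C\ge0$, the *sparse weighted voting classifier* problem is

$$\min_{\lambda\in\mathbb R^u_+}\ \bigl|\{i: G_i\lambda<1\}\bigr|+C\|\lambda\|_0, \tag{1}$$

where $G_i$ is the $i$th row of $G$ and $\|\lambda\|_0$ is the number of nonzero weights.

Goldberg and Eckstein [4] recast (1) as a mixed integer program (MIP) in which a "big-M" constant $K$ bounds every weight. They showed that the usual soft margin linear program is equivalent to a relaxation of this MIP, whose integrality gap can reach $mK+1$. One therefore wants the least constant $K(m,C)$ that makes the MIP correct on all instances with $m$ observations. Propositions 2.1 and 4.3 of [4] give

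$$2^{\lceil m/q\rceil-1}\le K(m,C)\le m^{m/2}\qquad\text{for integers } q \text{ with } C<q\le m. \tag{2}$$

The closest other work concerns the weights of threshold gates. The upper bound in (2) follows the determinant argument of Muroga et al. [8], which Håstad [5] and Alon and Vu [1] showed to be tight for gates up to an exponential factor. As noted in [4], their constructions apply to (1) when $C<1/m$. At larger penalties, an optimal classifier may avoid large weights by giving up some observations to save features. The direct remedy is to add $\lfloor C\rfloor+1$ observations per feature to force its use, but at $C=1$ this yields only about $m^{m/6}$. Other work treats weights for approximate representation and for restricted domains [3,6], or tightens big-M constants one instance at a time [2]. We know of no published work that closes the gap in (2).

We prove that, for $m/C$ large and with absolute implied constants,

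$$K(m,1)=\Bigl(\Theta\Bigl(\frac{m}{\ln m}\Bigr)\Bigr)^{m/2},\qquad K(m,C)=\Bigl(\Theta\Bigl(\frac mC\Bigr)\Bigr)^{m/(2C)}\quad(C=2,3,\dots).$$

For every fixed real $C\ge0$, we also prove that

$$\ln K(m,C)\sim\frac{m\ln m}{2\rho(C)},$$

where $\rho(C)$, defined in Section 2, measures how many observations are needed per feature to make every feature indispensable. It equals $1$ for $C\le1$. For $C>1$ it lies in $[C,\lceil C\rceil]$, and it equals $C$ if and only if $C$ is an integer.

The upper bounds rest on a structural fact: an instance with close to $m/C$ indispensable features is nearly triangular. The lower bounds place the matrices of [1] inside the observations that already make the features indispensable, so that almost no further observations are needed.

## 2. MIP formulation and rigid instances

With $\mathbf 1$ denoting a vector of ones, the formulation of [4] is

$$\min\Bigl\{\sum_i\xi_i+C\sum_j\mu_j \Bigm| G\lambda+(mK+1)\xi\ge\mathbf 1,\ \ 0\le\lambda\le K\mu,\ \ \xi\in\{0,1\}^m,\ \mu\in\{0,1\}^u\Bigr\}. \tag{3}$$

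A constant $K\ge0$ is *valid* if (1) and (3) have the same optimal value on every instance with $m$ rows. We first reduce validity to a question about a special class of instances.

We identify rows with linear forms, and say that row $i$ *fails* at $\lambda$ if $G_i\lambda\le0$. Let
$$\mathcal P(G)=\{\lambda\ge0:G\lambda\ge\mathbf 1\}.$$
By scaling, this set is nonempty whenever there is a $\lambda\ge0$ at which no row fails.

Call a ternary matrix $G$ with at least one column *$C$-rigid* if $\mathcal P(G)\ne\emptyset$ and, at every $\lambda\ge0$ with exactly $t\ge1$ zero entries, more than $Ct$ rows fail. A $C$-rigid matrix is also rigid for every smaller penalty. For such a matrix, let
$$\omega(G)=\min\{\|\lambda\|_\infty:\lambda\in\mathcal P(G)\}.$$

**Lemma 2.1.** *Let $G$ be $C$-rigid, with $m$ rows and $s$ columns.*

*(a) The optimal solutions of (1) are exactly the points of $\mathcal P(G)$, and all of them are strictly positive.*

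*(b) There is a nonsingular $s\times s$ submatrix $B$ of $G$ such that the vector with entries $v_j=|\det B^{(j)}|$ lies in $\mathcal P(G)$. Here $B^{(j)}$ is $B$ with column $j$ replaced by $\mathbf 1$.*

*(c) We have $m\ge s$ and $m>Cs$.*

**Proof.** No row fails at a point of $\mathcal P(G)$, so such a point is strictly positive and costs $Cs$. Any other strictly positive point costs more. A point with $t\ge1$ zeros costs more than $Ct+C(s-t)=Cs$. This proves (a).

By (a), no nonnegativity constraint is tight at a vertex of $\mathcal P(G)$. A vertex therefore equals $B^{-1}\mathbf 1$ for some nonsingular submatrix $B$. Multiplying it by $|\det B|\ge1$ and applying Cramer's rule gives (b). Part (c) follows from (b) and from rigidity at $\lambda=0$. □

**Proposition 2.2.** *A constant $K\ge0$ is valid if and only if $K\ge\omega(G)$ for every $C$-rigid matrix $G$ with at most $m$ rows.*

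**Proof.** The objective of (3) at a feasible point is at least the objective of (1) at its $\lambda$-part. So if $K$ is valid, every instance with $m$ rows has an optimal solution of (1) bounded by $K$. Padding a rigid matrix with zero rows does not change its optimal solutions, and necessity follows from Lemma 2.1(a).

For sufficiency, take any instance and an optimal solution $\lambda^*$ of (1) with the fewest nonzeros. The case $\lambda^*=0$ is immediate. Otherwise, let $G'$ be the submatrix formed by the rows with $G_i\lambda^*\ge1$ and the columns with $\lambda^*_j>0$.

Suppose at most $Ct$ rows of $G'$ fail at some nonnegative point with $t\ge1$ zeros. A large multiple of that point, padded with zeros, is sparser than $\lambda^*$ and costs no more, a contradiction. Hence $G'$ is $C$-rigid.

Now choose $\lambda\in\mathcal P(G')$ bounded by $K$, and pad it with zeros. It is optimal for (1). It has at most $m$ nonzeros by Lemma 2.1(c), so $G\lambda\ge-mK\mathbf 1$. Thus it extends to a feasible point of (3) with the same objective value. □

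Define
$$\rho(C)=\inf\{m_0/s_0:\text{ some } m_0\times s_0 \text{ matrix is } C\text{-rigid}\}.$$
A single column of $\lfloor C\rfloor+1$ ones is $C$-rigid, so $\rho(C)$ is finite. Lemma 2.1(c) gives $\rho(C)\ge\max\{1,C\}$. By Lemma 2.1(b) and Hadamard's inequality, a rigid matrix with $s$ columns has $\omega(G)\le s^{s/2}$. Therefore

$$K(m,C)\le R^{R/2}\qquad\text{whenever } R\ge\max\{1,m/\rho(C)\}. \tag{4}$$

If a variable is the only one with a positive coefficient in $q$ rows, then setting it to zero makes those rows fail. At the integer penalty $C=q$, this produces only a tie. The next construction breaks all such ties with few additional rows.

**Lemma 2.3.** *Let $q\ge1$ and $k\ge2$ be integers, and let $s_0=k^2+1$. There is a matrix with $s_0$ columns and $qs_0+2k-1\le(q+2/k)s_0$ rows that is $C$-rigid for all $0\le C<q+1/s_0$.*

**Proof.** The variables are $\gamma$ and $x_{i,a}$ for $1\le i,a\le k$. Put $x_{k+1,a}=0$. The rows are:

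1. $\gamma$, and $x_{i,a}-x_{i+1,a}$ for all $i$ and $a$;
2. for each variable, $q-1$ rows consisting of that variable alone;
3. $x_{1,a}-\gamma$ for $1\le a\le k$;
4. $\gamma+\sum_a(x_{i,a}-x_{1,a})$ for $2\le i\le k$.

No row fails at $\gamma=1/2$, $x_{i,a}=1-i\epsilon$, for small $\epsilon>0$.

Take a nonnegative point with $t\ge1$ zeros. The $qt$ rows of types 1 and 2 whose positive term is a zero variable all fail. Suppose that no other row fails. Then the rows of type 3 give $x_{1,a}>\gamma\ge0$ for all $a$.

If some $x_{i,a}$ is zero, choose one with $i$ minimal, so that $i\ge2$. The rows of type 1 give $x_{i,b}<x_{1,b}$ for all $b$. Row $i$ of type 4 is then at most $\gamma-x_{1,a}<0$, a contradiction. If instead $\gamma$ is the only zero, then $x_{2,b}<x_{1,b}$ for all $b$, and the row of type 4 with $i=2$ is negative, again a contradiction.

Hence at least $qt+1>Ct$ rows fail. □

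## 3. Triangular structure and upper bounds

If some numbers have a positive sum, then every partition of them has a class with a positive sum. This averaging step is familiar from work on the Manickam–Miklós–Singhi conjecture [7]. We need a condition under which a second class is often positive as well. The proof uses the classical reflection principle.

**Lemma 3.1.** *Let $a_0,\dots,a_n$ be real numbers with a positive sum, such that $a_0<0$ and $|a_0|\ge|a_j|$ for all $j$. Assign them independently and uniformly to four classes. With probability at least $1/500$, at least two classes have a positive sum.*

**Proof.** Scale and reorder so that $\max_{j\ge1}|a_j|=|a_1|=1$. Then $S=\sum_{j\ge1}a_j>1$, and so $\sigma=(\sum_{j\ge2}a_j^2)^{1/2}$ is positive. Put $h=\sigma/4$. Encode the class of $a_j$ by two independent random signs $(\epsilon_j,\eta_j)$, and let $U=\{j\ge1:\epsilon_j=1\}$.

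The symmetric random variable $X=\sum_{j\ge2}\epsilon_ja_j$ has $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr[X\ge\sigma/2]\ge3/32$. So with probability at least $3/128$ we have $\epsilon_0=-1$, $\epsilon_1a_1=1$ and $X\ge\sigma/2$. In that case
$$\sum_{j\in U}a_j=\frac{S+1+X}{2}>1+h.$$

Fix such signs $\epsilon$, and let $Z=\sum_{j\in U}\eta_ja_j$. The two classes that make up $U$ have sums $\frac12(\sum_{j\in U}a_j\pm Z)$. Both are positive if $Z\in I_0=[-1-h,1+h]$.

For $\ell\in\{h,2h,3h\}$, let $I_\ell=[1+2\ell-h,\,1+2\ell+h]$. If $Z\in I_\ell$, some partial sum of $Z$ is at least $\ell$, and the first such partial sum $Y$ lies in $[\ell,\ell+1]$. Reversing all later signs is an injective map on sign patterns, and it replaces $Z$ by $2Y-Z\in I_0$. Thus each of the six intervals $\pm I_\ell$ has probability at most that of $I_0$.

These six intervals and $I_0$ cover $[-1-7h,1+7h]$. Chebyshev's inequality, applied to the terms of $Z$ with $j\ge2$, shows that this range has probability at least $1-16/49=33/49$. Hence $\Pr[Z\in I_0]\ge33/343$. Finally, $(3/128)(33/343)>1/500$. □

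**Lemma 3.2.** *Let $G$ be a $C$-rigid $m\times s$ matrix, and put $r=m-Cs$. Order the columns so that some $w\in\mathcal P(G)$ has $w_1\le\dots\le w_s$. Let $d_j$ be the number of rows whose last nonzero entry is a $+1$ in column $j$, and let $\nu$ be the number of rows whose last nonzero entry is $-1$. Then*
$$\nu\le1500\,r\qquad\text{and}\qquad\sum_{j=1}^s|d_j-C|\le1501\,r.$$

**Proof.** By rigidity, every $\lambda\ge0$ satisfies
$$|\{i:G_i\lambda>0\}|-C\|\lambda\|_0\le r. \tag{5}$$

Assign the columns independently and uniformly to four classes. Let $N_i$ be the number of classes on which the terms $G_{ij}w_j$ have a positive sum. Applying (5) to the restriction of $w$ to each class and adding gives
$$\sum_iN_i-Cs\le4r.$$
We always have $N_i\ge1$. If the last nonzero entry of row $i$ is $-1$, then Lemma 3.1 gives $\mathbb EN_i\ge1+1/500$. Taking expectations yields $r+\nu/500\le4r$, which is the first claim.

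Next, set $\lambda_j=2^j$ if $d_j>C$, and $\lambda_j=0$ otherwise. Whenever $d_j>C$, all the rows counted by $d_j$ are positive at $\lambda$. So (5) gives $\sum_j\max\{d_j-C,0\}\le r$. Since $G$ has no zero row, we also have $\sum_j(d_j-C)=r-\nu$. Therefore
$$\sum_j|d_j-C|\le2r-(r-\nu)\le1501\,r.\qquad\square$$

The numbers $d_j$ are integers, which is why integer penalties are special.

**Proposition 3.3.** *If $0\le C\le1$, then $\rho(C)=1$. If $C\ge1$, then*
$$C+\frac{\operatorname{dist}(C,\mathbb Z)}{1501}\le\rho(C)\le\lceil C\rceil.$$

**Proof.** The upper bounds follow from Lemma 2.3 with $q=\max\{1,\lceil C\rceil\}$ and $k\to\infty$. We already know that $\rho(C)\ge1$. For every $C$-rigid $m\times s$ matrix, Lemma 3.2 gives $s\operatorname{dist}(C,\mathbb Z)\le1501(m-Cs)$, which is the remaining bound. □

Lemma 2.3 also shows that $\rho(C)\to q$ as $C$ decreases to a positive integer $q$. Thus neither $C$ nor $\lceil C\rceil$ is a formula for $\rho(C)$ in general.

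At $C=1$, the structure in Lemma 3.2 also improves Hadamard's bound.

**Proposition 3.4.** *For all $m\ge2$, we have $K(m,1)\le(10^4\,m/\ln m)^{m/2}$.*

**Proof.** Let $G$ be $1$-rigid, with $s$ columns and $s+r\le m$ rows, so that $r\ge1$. Order its columns as in Lemma 3.2. The number of rows whose last nonzero entry lies in column $\ell$ or later is at most
$$\nu+\sum_{j\ge\ell}d_j\le s-\ell+1+3001r.$$

Take $B$ from Lemma 2.1(b), and sort its rows by the position of their last nonzero entry. If this position is $\ell$ for row $i$, then rows $i,\dots,s$ are all counted above, so $\ell\le i+3001r$. Now move the column of ones in $B^{(j)}$ to the front. The result is a ternary matrix whose $(i,l)$ entry vanishes for $l>i+b$, where $b=3002r$.

Multiply the $(i,l)$ entry by $(1+1/b)^{(l-i)/2}$. This diagonal similarity preserves the determinant. Each row now has squared length at most
$$\sum_{t=-\infty}^{b}(1+1/b)^t=(1+1/b)^b(b+1)<10^4r.$$
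Hadamard's inequality and Lemma 2.1(b) give
$$\omega(G)\le(10^4r)^{s/2}\le\bigl(10^4\,r^{1-r/m}\bigr)^{m/2}.$$

If $r\le\sqrt m$, then $r^{1-r/m}\le\sqrt m\le m/\ln m$. If $r>\sqrt m$, then
$$r^{1-r/m}\le r\exp\Bigl(-\frac{r\ln m}{2m}\Bigr)\le\frac{2m}{e\ln m}<\frac m{\ln m}.$$
Proposition 2.2 completes the proof. □

## 4. Instances that require large weights

We use the following theorem of Alon and Vu [1]; see also [9]. *For every $n$, there is a nonsingular matrix in $\{0,1\}^{n\times n}$ whose inverse has an entry of absolute value at least $n^{n/2}2^{-(2+o(1))n}$.* The idea of chaining such matrices so that their effects multiply also appears in [1]. Our task is to fit a chain into a rigid instance while adding few rows. We need two lemmas.

**Lemma 4.1.** *There is an absolute constant $c\in(0,1)$ such that, for every $n\ge1$ and $z\in\mathbb R^n$, some nonsingular $S\in\{0,1\}^{n\times n}$ satisfies $\|S^{-1}z\|_\infty\ge(cn)^{n/2}\|z\|_\infty$.*

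**Proof.** The case $n=1$ is trivial. Since we may permute the rows of $S$, assume that $|z_n|=\|z\|_\infty$. Let $F$ be an Alon–Vu matrix of order $n-1$, with the large entry of $F^{-1}$ in column $l$. Writing $e_l$ for the $l$th unit vector, consider
$$\begin{pmatrix}F&0\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}F&e_l\\0&1\end{pmatrix}.$$
For these two choices of $S$, the vectors $S^{-1}z$ differ by $(z_nF^{-1}e_l,0)$. One of them therefore has norm at least $\frac12\|F^{-1}e_l\|_\infty\|z\|_\infty$, which suffices if $c$ is small enough. □

**Lemma 4.2.** *Let $g$ be an integer row vector with $\|g\|_\infty\le N$, where $N\ge2$. There are $O(\ln N)$ ternary rows, in the variables $\lambda$ and $O(\ln N)$ new variables, with the following properties. If all these rows are at least $1$, then $g\lambda\ge1$. If $g\lambda>0$, then some nonnegative values of the new variables make all these rows positive.*

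**Proof.** Write $g=\sum_{t=0}^J2^tb_t$, with each $b_t$ ternary and $J=\lfloor\log_2N\rfloor$. For $1\le t\le J$, introduce $\alpha_t$ and $\beta_t$, each written as a difference of two new nonnegative variables. Put $\alpha_{J+1}=\beta_{J+1}=0$, and let
$$\phi_t=b_t\lambda+\alpha_{t+1}+\beta_{t+1}\qquad(0\le t\le J).$$
The rows are $\phi_0$, together with $\phi_t-\alpha_t$ and $\phi_t-\beta_t$ for $1\le t\le J$.

If all the rows are at least $1$, then $\phi_{t-1}\le b_{t-1}\lambda+2\phi_t$ for each $t\ge1$, and hence $1\le\phi_0\le g\lambda$. If $g\lambda>0$, set $\alpha_t=\beta_t=\phi_t-\epsilon$ for $t=J,\dots,1$ in turn. All the rows are then positive for small $\epsilon>0$. □

**Proposition 4.3.** *Let $G_0$ be a $C$-rigid $m_0\times s_0$ matrix. Let $L\ge2$, and let $n_1,\dots,n_L$ be positive multiples of $s_0$ satisfying $n_i\le n_{i+1}\le n_im_0/s_0$ for $i<L$. Put $s=\sum_in_i$ and $\Lambda=s\cdot s_0!$. Then there is a $C$-rigid matrix $G$ with at most*
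$$\frac{m_0}{s_0}\,s+n_1+O\bigl((C+1)L\ln\Lambda\bigr)$$
*rows, where the implied constant is absolute, such that*
$$\omega(G)\ge\Lambda^{-2L}\prod_{i=2}^L(cn_i)^{n_i/2}.$$

**Proof.** *An ill-conditioned square matrix.* Form $L$ layers. Layer $i$ consists of $n_i/s_0$ copies of $G_0$ on disjoint variables, which together form a vector $x^i\in\mathbb R^{n_i}$.

For each $i<L$, select $n_{i+1}$ rows of layer $i$, including $s_0$ linearly independent rows from each copy. This is possible by Lemma 2.1(b) and the conditions on the $n_i$. Let $A_i$ be the matrix of selected rows. The inverse of a nonsingular ternary matrix of order $s_0$ has entries bounded by $(s_0-1)!$, so
$$\|A_ix^i\|_\infty\ge\|x^i\|_\infty/s_0!\qquad\text{for all }x^i.$$

Start with $\bar x^1=e_1$. For $i=1,\dots,L-1$, apply Lemma 4.1 to $A_i\bar x^i$ to obtain a matrix $S_i$, and set $\bar x^{i+1}=S_i^{-1}A_i\bar x^i$. Define the ternary $s\times s$ matrix $M$ by
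$$Mx=\bigl(x^1,\ A_1x^1-S_1x^2,\ \dots,\ A_{L-1}x^{L-1}-S_{L-1}x^L\bigr).$$
It is block triangular and nonsingular, and $M\bar x=e_1$. Hence $M^{-1}$ has an entry of absolute value at least
$$W=\Lambda^{-L}\prod_{i=2}^L(cn_i)^{n_i/2}.$$

*A positive null vector.* By Lemma 2.1, $\mathcal P(G_0)$ contains a positive integer vector with entries at most $s_0!$. Let $v^i\in\mathbb R^{n_i}$ consist of copies of this vector, and define $p=(p^1,\dots,p^L)$ by $p^i=\Lambda^{L-i}v^i$. Then
$$A_ip^i\ge\Lambda^{L-i}\mathbf 1\ge S_ip^{i+1}.$$
Consequently, the entries of $Mp$ are integers in $[0,\Lambda^L]$. Put $T=\lfloor L\log_2\Lambda\rfloor+1$. Binary expansion gives a matrix $E\in\{0,1\}^{s\times T}$ with $Mp=E(1,2,\dots,2^{T-1})^\top$.

Introduce variables $\tau_0$ and $\tau=(\tau_1,\dots,\tau_T)$, and let $N=s+T$. Let $z_1,\dots,z_N$ be the ternary forms
$$Mx-E\tau\qquad\text{and}\qquad\tau_t-(\tau_0+\dots+\tau_{t-1})\quad(1\le t\le T).$$
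The second group is the doubling pattern of [4, Proposition 4.3]. All $N$ forms vanish when $\tau_0=1$ and $(x,\tau)$ equals
$$\bar p=(p,1,2,\dots,2^{T-1}),$$
whose entries lie in $[1,\Lambda^L]$. Writing $\lambda=(x,\tau)$, we therefore have
$$z=Q(\lambda-\tau_0\bar p),\qquad Q=\begin{pmatrix}M&-E\\0&\Delta\end{pmatrix}, \tag{6}$$
with $\Delta$ unit lower triangular. Let $(j,l)$ be the position of an entry of $Q^{-1}$ of largest absolute value. Since $M^{-1}$ is a block of $Q^{-1}$, this absolute value is at least $W$.

*The instance.* The matrix $G$ has the following rows:

1. the forms $z_1,\dots,z_N$;
2. all rows of the layers that were not selected;
3. the rows given by Lemma 4.2 for the integer form $z_l-\sum_{i\ne l}z_i$, whose coefficients are bounded by $N$;
4. for each variable outside $x$, $\lfloor C\rfloor+1$ rows consisting of that variable alone.

There are $O(T+\ln N)=O(L\ln\Lambda)$ variables outside $x$, so the number of rows is as claimed.

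*Rigidity.* Choose $z^*>0$ with $z^*_l>\sum_{i\ne l}z^*_i$, and set $\lambda=Q^{-1}z^*+\tau_0\bar p$. By (6), $z=z^*$ for every value of $\tau_0$. For large $\tau_0$, the vector $\lambda$ is positive. So are the rows of type 2, because they are positive at $p$. Lemma 4.2 makes the rows of type 3 positive, and a small perturbation makes its new variables positive as well. Thus $\mathcal P(G)\ne\emptyset$.

Each row of each copy of $G_0$ appears in $G$, either unchanged or with some variables subtracted from it. At a nonnegative point, subtracting variables cannot repair a failing row. A copy with $t\ge1$ zero variables therefore contributes more than $Ct$ failing rows. Each zero variable outside $x$ contributes more than $C$ failing rows of type 4. These sets of rows are disjoint, so $G$ is $C$-rigid.

*The weights.* At any point of $\mathcal P(G)$ we have $z\ge0$ and, by Lemma 4.2, $z_l-\sum_{i\ne l}z_i\ge1$. By (6) and the choice of $(j,l)$,
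$$|\lambda_j-\tau_0\bar p_j|=|(Q^{-1}z)_j|\ge|(Q^{-1})_{jl}|\Bigl(z_l-\sum_{i\ne l}z_i\Bigr)\ge W.$$
Both $\lambda_j$ and $\tau_0\bar p_j$ are nonnegative, so one of them is at least $W$. Hence $\max\{\lambda_j,\tau_0\}\ge W\Lambda^{-L}$. □

## 5. The least valid constant and the integrality gap

It remains to choose $G_0$ and the layer sizes. By Proposition 2.2, whenever the matrix $G$ of Proposition 4.3 has at most $m$ rows, we have $K(m,C)\ge\omega(G)$. For $C\le1$ we use layers of equal size.

**Proposition 5.1.** *There is an absolute constant $\alpha>0$ such that, for all sufficiently large $m$,*
$$\Bigl(\frac{\alpha m}{\ln m}\Bigr)^{m/2}\le K(m,1)\le\Bigl(\frac{10^4m}{\ln m}\Bigr)^{m/2}.$$
*The lower bound also holds for $K(m,C)$ for every $0\le C\le1$.*

**Proof.** The upper bound is Proposition 3.4. For the lower bound, let $L=\lceil\ln m\rceil$, and take $G_0$ from Lemma 2.3 with $q=1$ and $k=L$. Let every $n_i$ equal $n$, the largest multiple of $s_0$ not exceeding $m/(L+4)$.

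Here $s_0$ and $L\ln\Lambda$ are polylogarithmic in $m$. Proposition 4.3 therefore uses at most $n(L+3)+O(L\ln\Lambda)\le m$ rows. Since $n=\Theta(m/\ln m)$ and $n(L-1)=m-O(m/\ln m)$,
$$\ln K(m,C)\ge\frac{n(L-1)}2\ln(cn)-2L\ln\Lambda\ge\frac m2\ln\frac m{\ln m}-O(m).\qquad\square$$

With at least two rows per feature, each layer can be twice as large as the preceding one. This removes the logarithm.

**Proposition 5.2.** *There are absolute constants $\alpha,R_0>0$ such that, if $C>1$, $q=\lceil C\rceil$ and $m/q\ge R_0$, then*
$$(\alpha m/q)^{m/(2q)}\le K(m,C)\le(m/C)^{m/(2C)}.$$
*For integers $C\ge2$, the two bounds differ only by a constant factor in the base.*

**Proof.** The upper bound follows from (4) and $\rho(C)\ge C$.

For the lower bound, put $R=m/q$, $k=\lceil\ln R\rceil$ and $L=\lceil\frac12\log_2R\rceil$. Lemma 2.3 gives a $C$-rigid matrix $G_0$ with $2\le m_0/s_0\le q(1+1/k)$. Set $n_i=2^{i-1}n_1$, where $n_1$ is the largest multiple of $s_0$ such that
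$$s=(2^L-1)n_1\le(1-2/k)R.$$
Then $n_1=\Theta(\sqrt R)$ and $s=R-O(R/\ln R)$, while $L\ln\Lambda$ is polylogarithmic in $R$. For large $R$, Proposition 4.3 uses at most
$$q\bigl((1+1/k)(1-2/k)R+O(\sqrt R)\bigr)\le qR=m$$
rows.

We have $2^{i-1-L}s\le n_i\le2^{i-L}s$, and hence $\sum_in_i(L+1-i)\le4s$. It follows that
$$\sum_{i=2}^Ln_i\ln(cn_i)\ge(s-n_1)\ln(cs)-4s\ln2\ge R\ln R-O(R).$$
Thus $\ln K(m,C)\ge\frac12R\ln R-O(R)$, with an absolute implied constant. □

Since Proposition 4.3 accepts any rigid matrix, it also identifies the exponent at every fixed penalty.

**Proposition 5.3.** *For every fixed $C\ge0$,*
$$\lim_{m\to\infty}\frac{\ln K(m,C)}{m\ln m}=\frac1{2\rho(C)}.$$
*The limit is $1/2$ for $C\le1$. For $C>1$ it lies in $[1/(2\lceil C\rceil),\,1/(2C)]$, and it equals $1/(2C)$ if and only if $C$ is an integer.*

**Proof.** By (4), the upper limit is at most $1/(2\rho(C))$.

Fix any $C$-rigid $m_0\times s_0$ matrix, and let $L=\lceil\ln m\rceil$. Let every $n_i$ equal the largest multiple $n$ of $s_0$ with $n(Lm_0/s_0+2)\le m$. For large $m$, Proposition 4.3 uses at most $m-n+O(\ln^2m)\le m$ rows, and gives
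$$\ln K(m,C)\ge\frac{n(L-1)}2\ln(cn)-O(\ln^2m)=(1-o(1))\frac{s_0}{2m_0}\,m\ln m.$$
Letting $m_0/s_0$ approach $\rho(C)$ proves the formula. The remaining claims follow from Proposition 3.3. □

The *soft margin relaxation* of [4] replaces the binary restrictions in (3) by $\xi,\mu\ge0$. Its *integrality gap* is the optimal value of (3) divided by that of the relaxation.

**Corollary 5.4.** *For $C\ge1$, the worst-case integrality gap over instances with $m$ observations lies between $mK+1$ and $m(mK+1)$. Hence, for $C\ge1$ and $K=K(m,C)$, it obeys the estimates of Propositions 5.1–5.3, up to the constants in the bases.*

**Proof.** For the lower bound, take $G=I$, as in [4, Proposition 4.2]. The integer optimum is $m$, and the relaxation has a feasible point of value $m/(mK+1)$.

For the upper bound, the integer optimum is always at most $m$. Every feasible point of the relaxation satisfies $K\sum_j\mu_j+(mK+1)\xi_1\ge1$, so its value is at least $1/(mK+1)$. □

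## 6. Conclusion

The exponent in the bound $m^{m/2}$ of [4] cannot be lowered for any $C\le1$, although at $C=1$ the base can be lowered by a factor of order exactly $\ln m$. That improvement is asymptotic, and we have not optimized its constant. For fixed $C>1$, the exponent $m/(2C)$ obtained by counting features is the true one precisely at the integers. For $C\ge1$ and $m/C$ large, no valid choice of $K$ based only on $m$ and $C$ avoids a soft margin gap that is superexponential in $m/C$.

Two questions remain open. We have bounds on $\rho(C)$ for noninteger $C>1$, but no closed form. For fixed $0<C<1$, we know that $K(m,C)$ lies between $(\alpha m/\ln m)^{m/2}$ and $m^{m/2}$, but not whether the logarithm belongs there.
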